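# Kernel Dimension Reduction without the Linear Design Condition: Reslicing and a Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

The theory of kernel sliced inverse regression (KSIR) relies on a linear design condition. We determine, for typical links, when the model behind KSIR can be learned efficiently with no condition on the design. Suppose that $d$ nonlinear indices control $q$ parameters of the response distribution through an unknown, sufficiently smooth link. If $q\ge d$, then for almost every link, including those that fold or have higher singularities, a sequence of sliced ridge regressions estimates a sufficient summary in cubic time. Its rate is polynomial and free of the dimension, the kernel, and the design. If $q<d$, then for almost every link no statistical query algorithm succeeds with polynomial resources. Here "almost every" refers to a Matérn perturbation of an arbitrary smooth link.

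## 1. Introduction

Supervised dimension reduction looks for a summary $S(X)$ with few coordinates such that

$$Y\perp\!\!\!\perp X\mid S(X). \tag{1}$$

Sliced inverse regression (SIR) [1] estimates linear summaries. Its kernel version [2, 3] takes $S=(\beta_1,\dots,\beta_d)$ with each $\beta_j$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, and leaves the link between $S(X)$ and $Y$ unspecified. Wu, Liang, and Mukherjee [4] regularized this method and proved its consistency. Their analysis assumes the linear design condition: $\mathbb E[f(X)\mid S(X)]$ is affine in $S(X)$ for every $f\in\mathcal H$. This condition involves the unknown indices and is very restrictive when $\mathcal H$ is large. It is natural to ask whether the model alone allows efficient estimation without a curse of dimensionality.

Existing results replace the condition by other assumptions. Generalized SIR [5] has dimension-free rates [6, 7] when a regression operator is bounded and smooth. This places conditional expectations given $X$, and not only the indices, in $\mathcal H$. Kernel dimension reduction [8] avoids the linear design condition for linear indices but requires nonconvex optimization. Efficient algorithms for general multi-index models assume Gaussian, spherical, or log-concave predictors [9–12].

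For arbitrary bounded designs, the Isotron and its successors handle one index with a monotone link [13–15]. One may also approximate the link uniformly by a polynomial [16]. The cost is exponential in the degree, so this gives no polynomial guarantee for links of finite smoothness.

We show that the answer is governed by a comparison of two dimensions. If the response distribution has $q$ parameters, then the model is tractable for almost every link when $q\ge d$. When $q<d$, it is intractable for almost every link in the statistical query model (Theorem 10). For classification into $H$ classes, the threshold is $d\le H-1$. This is also the largest number of directions that SIR can return.

Our algorithm is a kernel version of the level set boosting of Globus-Harris et al. [17], whose accuracy guarantee is conditional on a weak learning assumption. The main new tool is an approximation theorem for singular maps. Polynomials of one fixed degree approximate the link with small *relative* error around each of its level sets. For $q<d$, the level sets contain curves, and we hide a parity problem along one of them.

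## 2. Mercer Kernels and Links of Finite Multiplicity

Let $k$ be a measurable positive semidefinite kernel with separable RKHS $\mathcal H$. The distribution of $X$, called the design, is arbitrary. Fix a partition of the range of $Y$ into slices $G_1,\dots,G_H$ with $H\ge2$. Let $Z\in\mathbb R^H$ be the vector of slice indicators and $\Delta\subset\mathbb R^H$ the probability simplex.

*Assumption 1.* We have $k(x,x)\le1$ for all $x$. There are $\beta_1,\dots,\beta_d\in\mathcal H$ with $\sum_j\|\beta_j\|^2\le1$ and a map $g:\mathbb R^d\to\mathbb R^H$ such that

$$m(x):=\mathbb E[Z\mid X=x]=g(S(x)),\qquad S=(\beta_1,\dots,\beta_d). \tag{2}$$

Thus $S$ takes values in the closed unit ball $B\subset\mathbb R^d$. Other bounds on the kernel and the indices can be absorbed into $g$.

Write $\mathcal P_N$ for the polynomials on $\mathbb R^d$ of degree at most $N$, and $T^N_{s_0}$ for the Taylor polynomial of order $N$ at $s_0$. The next notion is standard in singularity theory.

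*Definition 2.* A $C^N$ map $g=(g_h)$ has *multiplicity at most $N$* if, for every $s_0\in B$, the linear map

$$\Lambda_{s_0}:(p_h)\longmapsto T^N_{s_0}\Big[\sum_h p_h\,\big(g_h-g_h(s_0)\big)\Big],\qquad p_h\in\mathcal P_N, \tag{3}$$

has a range of codimension at most $N$ in $\mathcal P_N$.

An immersion satisfies the definition with $N=1$, the fold $(s_1,s_2^2)$ with $N=2$, and the cusp $(s_1,s_2^3+s_1s_2)$ with $N=3$. Injectivity is not required, either globally or locally. The following theorem is proved in Appendix A.

**Theorem 3.** *Let $\nu\ge1$ be an integer and let $g\in C^{\nu N}$ have multiplicity at most $N$. For every $\eta>0$ there are $D,R<\infty$ with the following property. For every $u\in\mathbb R^H$ there is a polynomial map $P_u$, of degree at most $D$ and with coefficients bounded by $R$, such that*

$$|g(s)-P_u(s)|\le\eta\,|g(s)-u|^{\nu}\qquad\text{for all }s\in B. \tag{4}$$

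The bounds $D$ and $R$ are uniform in $u$, although points of $g^{-1}(u)$ may collide and disappear as $u$ varies.

Finite multiplicity is typical once the target has dimension at least $d$. This is due to Tougeron [18], and Appendix C.1 proves the form we need. Let $N_d$ be the result of $d+1$ iterations of $N\mapsto(N+1)^d$, starting from $0$.

**Proposition 4.** *Let $q\ge d$ and let $F:\mathbb R^d\to\mathbb R^q$ be of class $C^{N_d+1}$. For Lebesgue almost every polynomial map $P$ of degree at most $N_d$, the map $F+P$ has multiplicity at most $N_d$.*

## 3. Resliced Kernel Regression

Suppose that $u$ is our current guess for $m(x)$. By (4), a polynomial in $S(x)$ is a better guess. Polynomials in the indices lie in a known RKHS, so they can be fitted without knowing the indices. This suggests slicing the sample by the current fitted values.

### 3.1. Estimating the Sufficient Summary

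Put $K=\exp(k-1)$, fix an integer $\nu\ge1$, and let

$$\gamma=\frac{2\nu}{4\nu+H-1},\qquad n_t=2^t,\qquad \rho_t=n_t^{-\gamma/(2\nu)},\qquad a_t=n_t^{\gamma}. \tag{5}$$

Given $n\ge4$ independent observations, take disjoint batches of sizes $n_1,\dots,n_T$, where $T=\lfloor\log_2n\rfloor-1$. Start from a constant $\hat m_0\in\Delta$. For $t=1,\dots,T$, carry out the following steps.

1. Partition $\Delta$ by a grid of mesh $\rho_t/H$ in its first $H-1$ coordinates. The preimages of the cells under $\hat m_{t-1}$ are the new slices of the predictor space.
2. In each new slice, using the observations of batch $t$ that fall in it, minimize
$$\sum_i|Z_i-f(X_i)|^2+a_t\|f\|_K^2 \tag{6}$$
over $\mathbb R^H$-valued $f$ with coordinates in the RKHS of $K$.
3. Let $\hat m_t(x)$ be the Euclidean projection onto $\Delta$ of the fit from the slice containing $x$.

The output is $\hat m=\hat m_T$. The procedure uses $O(n^2)$ kernel evaluations and $O(n^3)$ arithmetic operations. It does not use $d$, $N$, or $g$.

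### 3.2. Consistency for Arbitrary Designs

The next theorem is proved in Appendix B.

**Theorem 5.** *Let $g\in C^{\nu N}$ have multiplicity at most $N$. There is a constant $C$, depending only on $g$ and $\nu$, such that*

$$\mathbb E|\hat m(X)-m(X)|^2\le C\,n^{-2\nu/(4\nu+H-1)} \tag{7}$$

*for every $n\ge4$ and every kernel, design, and set of indices satisfying Assumption 1.*

*Remark 6.* The exponent tends to $1/2$ as $\nu\to\infty$. No estimator based on the sliced data has a uniform exponent above $1/2$ if $g$ is nonconstant with values in the interior of $\Delta$.

To see this, choose $s_0,\lambda,v$ with $|s_0|<\lambda<1$ and $Dg(s_0)v\ne0$. Use the linear kernel, and let $X$ be uniform on the points $\lambda e_0+\sqrt{1-\lambda^2}\,e_i$, $1\le i\le p=\lceil\sqrt n\rceil$. Let $S$ take the values $s_0\pm cp^{-1/2}v$ at these points. For small $c$, every choice of signs satisfies Assumption 1. Samples from models differing in one sign have Kullback–Leibler divergence $O(c^2)$. Assouad's lemma then gives a risk of order at least $1/p$.

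### 3.3. The Computational Threshold

We now describe the response by a family of distributions $\{Q_\theta:\theta\in\mathbb R^q\}$ and a link $F:\mathbb R^d\to\mathbb R^q$:

$$Y\mid X\sim Q_{F(S(X))}. \tag{8}$$

*Assumption 7.*

1. For measurable $\psi$ with $|\psi|\le1$, the function $\theta\mapsto\int\psi\,dQ_\theta$ is $C^\infty$. Each of its derivatives is bounded on compact sets, uniformly in $\psi$.
2. The map $\pi(\theta)=(Q_\theta(G_1),\dots,Q_\theta(G_H))$ is injective and has an injective differential everywhere.

Then (2) holds with $g=\pi\circ F$. Moreover, $m(X)$ and the conditional law of $Y$ given $X$ determine each other, so $m(X)$ is a minimal summary in the sense of (1). Its estimate is nearly sufficient.

**Proposition 8.** *Under (8) and Assumption 7, with $F$ continuous, every fixed measurable $\tilde m$ satisfies*

$$\mathbb E\,\big\|\mathcal L(Y\mid X)-\mathcal L(Y\mid\tilde m(X))\big\|_{TV}^2\le C\,\mathbb E|\tilde m(X)-m(X)|^2, \tag{9}$$

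*where $C$ depends only on $F$, the family, and the slices.*

Indeed, on the compact set $F(B)$, Assumption 7 gives $\|Q_\theta-Q_{\theta'}\|_{TV}\le C'|\pi(\theta)-\pi(\theta')|$. Let $X'$ be a conditionally independent copy of $X$ given $\tilde m(X)$. By Jensen's inequality, the left side of (9) is at most $C'^2\,\mathbb E|m(X)-m(X')|^2$. Since $\tilde m(X')=\tilde m(X)$, (9) follows with $C=4C'^2$.

To give meaning to "almost every link", let

$$F=F_*+W. \tag{10}$$

Here $F_*$ is any $C^\infty$ map. The coordinates of $W$ are independent centered Gaussian Matérn fields with spectral density $c_0(\kappa^2+|\omega|^2)^{-\alpha-d/2}$, where $c_0,\kappa>0$ are arbitrary. We take $\alpha>1$ noninteger and put $r=\lfloor\alpha\rfloor$, so that $F\in C^r$ almost surely.

Computation is measured in the statistical query (SQ) model [19]. A query of tolerance $\tau$ is a function $\psi(x,y)\in[-1,1]$, and its answer may be any number within $\tau$ of $\mathbb E\psi(X,Y)$. Consider the linear kernel or the Gaussian kernel $\exp(-|x-x'|^2/2)$ on the unit ball of $\mathbb R^p$.

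We call $F$ *SQ learnable* if there are a constant $b$ and a randomized algorithm with the following property. For all $p$, all $\epsilon\in(0,1/2)$, all designs, and all indices as in Assumption 1, the algorithm makes at most $(p/\epsilon)^b$ adaptive queries of tolerance $(\epsilon/p)^b$. With probability at least $2/3$, it returns $\tilde m$ with $\mathbb E_X|\tilde m-m|^2\le\epsilon$. Both $b$ and the algorithm may depend on $F$.

*Remark 9.* Sample size is no obstacle for any $q$ and $d$. If $F$ is known, least squares over the indices has risk $O(n^{-1/2})$. This follows from the vector contraction inequality [20], because the loss is Lipschitz in $S(X)$.

Our main result is proved in Appendix C.

**Theorem 10.** *Consider model (8) under Assumption 7, with the link (10) and $\alpha>N_d+1$. The following statements hold almost surely.*

*(i) If $q\ge d$, then $g$ has multiplicity at most $N_d$. Hence (7) holds for each integer $1\le\nu\le\alpha/N_d$, simultaneously for all kernels, designs, and indices satisfying Assumption 1. Moreover, $F$ is SQ learnable for the linear kernel.*

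*(ii) If $q<d$, then $F$ is SQ learnable for neither the linear nor the Gaussian kernel. This part needs only $\alpha>1$.*

## 4. Application to Classification and Regression Models

### 4.1. Classification

Let $Y$ take $H$ values, with one slice per class and the multinomial logit parametrization. Assumption 7 holds with $q=H-1$, so the threshold is $d\le H-1$.

The between-slice covariance of SIR and KSIR has rank at most $H-1$. For Gaussian designs, higher inverse moments can recover further directions. By Theorem 10, for arbitrary designs and a typical link, no efficient SQ method handles more than $H-1$ indices.

### 4.2. Regression with Additive Noise

Let $Y=F(S(X))+\varepsilon$ with standard normal $\varepsilon$. Then $q=1$, and two slices separated by any cut point satisfy Assumption 7. A typical link of one index is tractable, monotone or not. A typical link of two indices is not SQ learnable.

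Exceptional links exist. The first simulation in [4] has the form $Y=\beta_1(X)\beta_2(X)+\varepsilon$. A product of two elements of $\mathcal H$ is a single index for the kernel $k^2$, so Theorem 5 applies to models of this form.

### 4.3. Heteroscedastic Regression

Let $Y=F_1(S(X))+e^{F_2(S(X))}\varepsilon$, so that $q=2$. Take three slices with cut points $c_1<c_2$. The map $\theta\mapsto((c_i-\theta_1)e^{-\theta_2})_{i=1,2}$ is injective with nonzero Jacobian, so Assumption 7 holds. Two indices are now tractable for a typical link, although $F$ folds with positive probability. Three indices are not.

## 5. Discussion

Without a design condition, the tractability of the KSIR model depends on the level sets of the link. They are typically finite when $q\ge d$, and polynomials of bounded degree can locate them. When $q<d$ they have positive dimension, and an unfavorable design can concentrate near one of them.

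The results have limits. We estimate a minimal sufficient summary and not the span of the $\beta_j$, which need not be identifiable under an arbitrary design. The constant in (7) depends on the link and can be large, and we have not optimized $N_d$. The lower bound is unconditional but applies only to SQ algorithms. It remains open to find the least smoothness at which the threshold appears, and to obtain the lower bound for all polynomial-time algorithms under a standard complexity assumption.

## Appendices

## A. Proof of Theorem 3

### A.1. Preliminaries

We use Kergin interpolation [21] in Micchelli's form [22]. For a list $\mathbf z=(z_0,\dots,z_\ell)$ of points of $B$, with repetitions allowed, and $f\in C^\ell$, put

$$I_{\mathbf z}f(s)=\sum_{i=0}^{\ell}\int D^if\Big(\sum_{j=0}^i\lambda_jz_j\Big)[s-z_0,\dots,s-z_{i-1}]\,d\lambda. \tag{A.1}$$

The $i$th integral is over the standard $i$-simplex, with uniform measure of mass $1/i!$. The polynomial $I_{\mathbf z}f\in\mathcal P_\ell$ agrees with $f$ at each $z_j$. If $f\in C^{\ell+1}$, then

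$$|f(s)-I_{\mathbf z}f(s)|\le\sup_B\|D^{\ell+1}f\|\prod_{j=0}^{\ell}|s-z_j|,\qquad s\in B. \tag{A.2}$$

By (A.1), the coefficients of $I_{\mathbf z}f$ are bounded by a multiple of $\|f\|_{C^\ell(B)}$, uniformly in $\mathbf z$. Also, $I_{\mathbf z}f\to T^\ell_{s_0}f$ when all $z_j\to s_0$.

### A.2. A Product Inequality

The next lemma is a finite-smoothness analogue of lower bounds for holomorphic maps due to Binyamini and Novikov [23]. Kergin interpolation was used to control clustering zeros in [24].

**Lemma A.1.** *Let $g$ have multiplicity at most $N$ and let $s_0\in B$. There are a compact neighborhood $U$ of $s_0$ in $B$ and $c>0$ such that, for every $u\in\mathbb R^H$, some $z_1,\dots,z_N\in U$ satisfy*

$$|g(s)-u|\ge c\prod_{j=1}^N|s-z_j|\qquad\text{for all }s\in U. \tag{A.3}$$

*Proof.* We first find $U$ and $c'>0$ such that, for all $u$ and all distinct $z_0,\dots,z_N\in U$,

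$$\sum_{i=0}^N\frac{|g(z_i)-u|}{\prod_{j\ne i}|z_i-z_j|}\ge c'. \tag{A.4}$$

Give $\mathcal P_N$ the Euclidean norm of the coefficients, and define

$$\Lambda_{\mathbf z,u}(p)=I_{\mathbf z}\Big[\sum_hp_h(g_h-u_h)\Big].$$

This map tends to $\Lambda_{s_0}$ as all $z_i\to s_0$ and $u\to g(s_0)$. The rank of $\Lambda_{s_0}$ is at least $\dim\mathcal P_N-N$, and singular values are continuous. Hence there are $U$ and $c_1,\rho>0$ with the following property. If $\mathbf z\in U^{N+1}$ and $|u-g(s_0)|\le\rho$, there is a subspace $\mathcal V\subset\mathcal P_N$ of codimension $N$ in which every $P$ equals $\Lambda_{\mathbf z,u}(p)$ for some $p$ with $\|p\|\le\|P\|/c_1$.

The polynomials

$$L_i(s)=\prod_{j\ne i}\frac{\langle s-z_j,z_i-z_j\rangle}{|z_i-z_j|^2},\qquad 0\le i\le N,$$

satisfy $L_i(z_j)=\delta_{ij}$ and $\|L_i\|\le C/\prod_{j\ne i}|z_i-z_j|$. Their span has dimension $N+1$, so it contains some $P\in\mathcal V$ with $\|P\|=1$. By interpolation,

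$$|P(z_i)|=\Big|\sum_hp_h(z_i)(g_h(z_i)-u_h)\Big|\le C|g(z_i)-u|.$$

Taking norms in $P=\sum_iP(z_i)L_i$ gives (A.4) for these $u$. Now shrink $U$ so that $|g-g(s_0)|\le\rho/2$ on $U$. For all other $u$, each term of (A.4) is then at least $2^{-N}\rho/2$.

Next fix $u$ and $\tau>0$, and put $e(s)=|g(s)-u|+\tau$. Choose $z_1,\dots,z_N\in U$ to maximize

$$\prod_{1\le i<j\le N}|z_i-z_j|\Big/\prod_{i=1}^Ne(z_i).$$

These points are distinct. Let $z_0=s$ be any other point of $U$. Replacing $z_i$ by $s$ cannot increase the maximum, which gives

$$\frac{e(z_i)}{\prod_{0\le j\le N,\ j\ne i}|z_i-z_j|}\le\frac{e(s)}{\prod_{j=1}^N|s-z_j|}.$$

By (A.4), $e(s)\ge c'(N+1)^{-1}\prod_{j=1}^N|s-z_j|$. This also holds when $s$ is one of the $z_j$. Finally, let $\tau\to0$ along a sequence for which the points converge. ∎

### A.3. Construction of the Polynomials

Cover $B$ by the relative interiors of finitely many neighborhoods $U_1,\dots,U_J$ from Lemma A.1, with a common constant $c$. Choose nonnegative $C^\infty$ functions $\chi_i$ that sum to one on $B$, with $\chi_i=0$ on $B\setminus U_i$.

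Given $u$, let $\mathbf z_i$ list the $N$ points for $U_i$, each repeated $\nu$ times. Choose a polynomial map $\tilde g$, independent of $u$, with $\sup_B\|D^{\nu N}(g-\tilde g)\|\le\eta c^\nu/2$. Put

$$f_u=\tilde g+\sum_i\chi_i\,I_{\mathbf z_i}(g-\tilde g).$$

By (A.2) and (A.3), on $B$,

$$|g(s)-f_u(s)|\le\frac{\eta c^\nu}2\sum_i\chi_i(s)\prod_{z\in\mathbf z_i}|s-z|\le\frac\eta2|g(s)-u|^\nu. \tag{A.5}$$

The maps $f_u$ lie in a bounded subset of one finite-dimensional space of $C^\infty$ maps. We can therefore interpolate them to any order, whatever the smoothness of $g$.

Let $\mathbf z$ be the concatenation of the lists $\mathbf z_i$, of length $M=J\nu N$. Each $s\in B$ lies in some $U_i$, so

$$\prod_{z\in\mathbf z}|s-z|\le2^Mc^{-\nu}|g(s)-u|^\nu.$$

Approximate a basis of the finite-dimensional space by polynomial maps in $C^M(B)$. This gives polynomial maps $\tilde f_u$, with degrees and coefficients bounded uniformly in $u$, such that

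$$\sup_B\|D^M(f_u-\tilde f_u)\|\le2^{-M-1}\eta c^\nu.$$

Set $P_u=\tilde f_u+I_{\mathbf z}(f_u-\tilde f_u)$. Its degree and coefficients are bounded uniformly in $u$. By (A.2), $|f_u-P_u|\le(\eta/2)|g-u|^\nu$ on $B$. Together with (A.5), this proves (4). ∎

## B. Proof of Theorem 5

We use a leave-one-out bound in the manner of [25, 26].

**Lemma B.1.** *Let $\hat f$ minimize $\sum_{i=1}^n|Z_i-f(X_i)|^2+a\|f\|^2$, where $a\ge1$ and the kernel has diagonal at most one. For every $f$ with coordinates in the RKHS,*

$$\mathbb E|\hat f(X)-m(X)|^2\le4\,\mathbb E|f(X)-m(X)|^2+\frac{4a\|f\|^2}{n}+\frac1a. \tag{B.1}$$

*Proof.* Take $n+1$ observations with Gram matrix $\mathbf K$, and put $A=\mathbf K(\mathbf K+aI)^{-1}$. Concavity of $x/(x+a)$ gives $A_{ii}\le1/(1+a)\le1/2$.

Let $\mathbf m$ have rows $m(X_i)$, and let $\xi_i=Z_i-m(X_i)$. The fit without observation $i$ satisfies $(1-A_{ii})\hat f^{(i)}(X_i)=\sum_{j\ne i}A_{ij}Z_j$. Hence

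$$(1-A_{ii})\big(\hat f^{(i)}(X_i)-m(X_i)\big)=((A-I)\mathbf m)_i+\sum_{j\ne i}A_{ij}\xi_j.$$

Given the predictors, the $\xi_j$ are independent and centered, with second moments at most one. The conditional expected sum of squared leave-one-out errors is therefore at most

$$4\|(A-I)\mathbf m\|^2+4\operatorname{tr}A^2.$$

Since $A\mathbf m$ is the ridge fit to noiseless data,

$$\|(A-I)\mathbf m\|^2\le\sum_i|f(X_i)-m(X_i)|^2+a\|f\|^2.$$

Since $x^2/(x+a)^2\le x/(4a)$, we have $\operatorname{tr}A^2\le(n+1)/(4a)$. Take expectations, divide by $n+1$, and use exchangeability. ∎

Apply Theorem 3 with $\eta^2=8^{-\nu}/16$. A monomial of degree $i$ in $\beta_1,\dots,\beta_d$ has norm at most one in the RKHS of $k^i$. Since $K=e^{-1}\sum_ik^i/i!$, its $K$-norm is at most $\sqrt{e\,i!}$. Thus $\|P_u\circ S\|_K\le R'$, where $R'$ depends only on $g$ and $\nu$.

Condition on the batches before round $t$. That round is ridge regression with the kernel

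$$K(x,x')\,\mathbf 1\{x\text{ and }x'\text{ lie in the same slice}\}.$$

There are at most $C\rho_t^{-(H-1)}=Cn_t^{1-2\gamma}$ cells, each of diameter at most $\rho_t$. Pick a point $u$ in each cell, and let $f=P_u\circ S$ on the corresponding slice. Then $\|f\|^2\le Cn_t^{1-2\gamma}$. By (4) and the bound $|m-\hat m_{t-1}|^2\le2$,

$$|f-m|^2\le\eta^2\big(|m-\hat m_{t-1}|+\rho_t\big)^{2\nu}\le\tfrac1{16}\big(|m-\hat m_{t-1}|^2+n_t^{-\gamma}\big).$$

Projection onto $\Delta$ does not increase the error. For $\mathcal R_t=\mathbb E|\hat m_t(X)-m(X)|^2$, Lemma B.1 therefore gives

$$\mathcal R_t\le\tfrac14\mathcal R_{t-1}+C2^{-\gamma t}. \tag{B.2}$$

Since $\mathcal R_0\le2$ and $\gamma<1/2$, we obtain $\mathcal R_T\le C'2^{-\gamma T}$. As $2^T>n/4$, this proves (7). ∎

## C. Proof of the Threshold

### C.1. Proof of Proposition 4

We follow Tougeron's codimension argument. Additional coordinates only enlarge the range of (3), so we may assume $q=d$.

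Let $J_N$ be the space of polynomial maps $\mathbb C^d\to\mathbb C^d$ of degree at most $N$ that vanish at $0$. With $\mathfrak m=(s_1,\dots,s_d)$, put

$$c_N(f)=\dim\mathbb C[s]/\big((f)+\mathfrak m^{N+1}\big),\qquad V_N=\{f\in J_N:c_N(f)>N\}.$$

The number $c_N$ is the codimension in Definition 2. The set $V_N$ is defined by the vanishing of minors, so it is algebraic.

We have $1=c_0\le c_1\le\cdots$. If $c_N(f)\le N$, then $c_i(f)=c_{i+1}(f)$ for some $i<N$. This means $\mathfrak m^{i+1}\subset(f)+\mathfrak m^{i+2}$. Multiplying by powers of $\mathfrak m$ shows that the sequence is constant from $i$ on.

Let $N'=(N+1)^d$, and let $\operatorname{pr}:J_{N'}\to J_N$ be truncation. The preceding observation gives $V_{N'}\subset\operatorname{pr}^{-1}V_N$.

For $f\in J_N$, let $f^+=f+(s_1^{N+1},\dots,s_d^{N+1})$. By induction on degree, $\mathbb C[s]/(f^+)$ is spanned by the $N'$ monomials whose exponents are all at most $N$. Hence $f^+\notin V_{N'}$.

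The irreducible components of $\operatorname{pr}^{-1}V_N$ are the preimages of those of $V_N$, so none is contained in $V_{N'}$. Therefore $\operatorname{codim}V_{N'}\ge\operatorname{codim}V_N+1$. For $N=N_d$, the real points of $V_N$ thus have codimension at least $d+1$ in the real space $J_N(\mathbb R)$.

Constant terms of $P$ play no role. The map $A_s:P\mapsto P(s+\cdot)-P(s)$ is an automorphism of $J_N(\mathbb R)$ that depends smoothly on $s$. Every exceptional $P$ has the form

$$A_s^{-1}\big(f-T_0^N[F(s+\cdot)-F(s)]\big),\qquad s\in B,\quad f\in V_N\cap J_N(\mathbb R).$$

These $P$ form a locally Lipschitz image of a set of dimension at most $\dim J_N-1$, which has measure zero. ∎

### C.2. Proof of Theorem 10(i)

Having multiplicity at most $N_d$ is an open condition in $C^{N_d}(B)$, so it defines an event. By Proposition 4 and Fubini's theorem, there is a fixed polynomial map $P$ such that $F+P$ has this property almost surely.

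Let $\chi$ be a smooth compactly supported function equal to one near $B$. The coordinates of $\chi P$ lie in the Sobolev space of order $\alpha+d/2$, which is the Cameron–Martin space of the Matérn field. The laws of $F+\chi P$ and $F$ are therefore equivalent, so $F$ has the property almost surely.

The immersion $\pi$ has smooth local left inverses. Near each $s_0$ we can thus write $F-F(s_0)=A(s)(g-g(s_0))$ with a $C^r$ matrix $A$. Hence the range of (3) for $g$ contains the range for $F$, and Theorem 5 applies.

It remains to give the SQ algorithm for the linear kernel. Take $\nu=1$ and cells of diameter at most $\sqrt\epsilon$. Each $P_u\circ S$ is linear in the features $(x^{\otimes i})_{i\le D}$, with coefficients in a ball whose radius depends only on $g$.

In each slice, the population loss $\mathbb E[\mathbf 1_{\rm slice}|Z-f(X)|^2]$ is a quadratic function of these coefficients. It is determined by $O(p^{2D})$ expectations of bounded functions. Querying them with polynomially small tolerance gives minimizers over the ball whose excess losses sum to at most $\epsilon/4$.

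The comparison function of Appendix B now gives $\mathcal R_t\le\mathcal R_{t-1}/4+\epsilon/2$. Hence $O(\log(1/\epsilon))$ rounds suffice. ∎

### C.3. Oscillation along a Level Set

**Lemma C.1.** *Let $q<d$, $\eta>0$, and $y_0,\dots,y_T\in\mathbb R^q$ with $T\ge1$. Almost surely there is $C<\infty$ such that the following holds for infinitely many $\delta=2^{-j}$. There are $\theta$ with $|\theta|\le C$ and a polynomial curve $\sigma:\mathbb R\to\mathbb R^d$ of degree at most $r$, with $\sigma(0)=0$ and coefficients bounded by $C$, such that*

$$|F(\sigma(t\delta))-\theta-\delta^\alpha y_t|\le\eta\,\delta^\alpha,\qquad t=0,\dots,T. \tag{C.1}$$

*Proof.* Let $F_j$ be $F_*$ plus the part of $W$ with frequencies $|\omega|<2^j$. Let $\mathcal F_j$ be the $\sigma$-field generated by these frequencies. Then $F-F_j$ is independent of $\mathcal F_j$.

The derivatives of $F_j$ at $0$ of orders at most $r$ are $L^2$-bounded martingales, so they converge almost surely. The limit of $DF_j(0)$ is a nondegenerate Gaussian matrix and has rank $q$ almost surely.

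For $i\ge r+1$, the derivatives of $F_j$ of order $i$ have variance $O(\delta^{2(\alpha-i)})$. By the Sobolev inequality on a rescaled ball, the variables

$$\Xi_j=\delta^{r+1-\alpha}\sup_{|s|\le2T\delta}\|D^{r+1}F_j(s)\|$$

have bounded expectations. Fatou's lemma gives $\liminf\Xi_j<\infty$ almost surely.

Let $\Omega_j(C_0)\in\mathcal F_j$ be the event on which:

- $\Xi_j\le C_0$;
- the derivatives of $F_j$ at $0$ of orders $0,\dots,r$ are bounded by $C_0$;
- $DF_j(0)$ has a right inverse of norm at most $C_0$.

Almost surely, this event occurs infinitely often for some integer $C_0$. Fix $C_0$ and work on $\Omega_j(C_0)$.

Since $q<d$, we can choose measurably a unit vector $v\in\ker DF_j(0)$. Using the right inverse, choose $a_2,\dots,a_r$ successively so that, for

$$\sigma(\tau)=v\tau+a_2\tau^2+\dots+a_r\tau^r,$$

the derivatives of $F_j\circ\sigma$ of orders $1,\dots,r$ vanish at $0$. The coefficients are bounded in terms of $C_0$.

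For large $j$, the points $\sigma(t\delta)/\delta$ lie in the ball of radius $2T$ and are at least $1/2$ apart. Put $\theta=F_j(0)$. Taylor's formula and the bound on $\Xi_j$ give

$$|F_j(\sigma(t\delta))-\theta|\le C_1\delta^\alpha,\qquad t=0,\dots,T, \tag{C.2}$$

with $C_1$ independent of $j$.

Each coordinate of $\delta^{-\alpha}(F-F_j)(\delta\,\cdot)$ has spectral density

$$c_0(\kappa^2\delta^2+|\omega|^2)^{-\alpha-d/2}\,\mathbf 1\{|\omega|\ge1\}.$$

This lies between two fixed positive multiples of $|\omega|^{-2\alpha-d}\mathbf 1\{|\omega|\ge1\}$, whose covariance function is strictly positive definite. Our point configurations lie in a compact set of configurations of distinct points. The covariance matrices at these points therefore have eigenvalues in a fixed compact subinterval of $(0,\infty)$.

Together with (C.2), this shows that (C.1) has conditional probability at least some $c>0$ given $\mathcal F_j$, on $\Omega_j(C_0)$ and for all large $j$.

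Let $E_j$ be the event that both $\Omega_j(C_0)$ and (C.1) hold. By Lévy's zero–one law, $\mathbb P(\bigcup_{i\ge j_0}E_i\mid\mathcal F_j)$ converges to the indicator of the union. Where $\Omega_j(C_0)$ occurs infinitely often, this probability is at least $c$ infinitely often, so the indicator equals one. Since $j_0$ and $C_0$ are arbitrary, the lemma follows. ∎

### C.4. Proof of Theorem 10(ii)

The proof combines the orthogonality argument for parities [27] with moment matching, as in [28].

*Parameters.* Fix a positive integer $b$, and put

$$b'=\lceil b(3\alpha+2)\rceil,\qquad D=3b',\qquad L=2D+1.$$

Let $M\ge2$ be the dimension of the space of polynomials on $\mathbb R^q$ of degree at most $b'$. Choose unisolvent interpolation nodes $v_0,\dots,v_{M-1}$ for this space, with Lagrange basis $\ell_0,\dots,\ell_{M-1}$.

Apply Lemma C.1 with $T=L(M-1)$, $y_t=v_{t\bmod M}$, and a small $\eta$ specified below. Almost surely its conclusion holds for all $b$ at once. Fix such an $F$, and let $\delta\to0$ along the scales of the lemma. Constants below do not depend on $\delta$.

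*The indices.* Put $p_0=1/\delta$, and let $\mathbb E_0$ denote the uniform average over $z\in\{0,\dots,M-1\}^{p_0}$. Let $x(z)$ be the vector $z/(M\sqrt{p_0})$ with one nonnegative coordinate appended to make its norm one.

For a set $A$ of $L$ coordinates, let $t_A=\sum_{i\in A}z_i$. Then $\delta t_A=\langle a_A,x\rangle$ for a vector $a_A$ of norm $M\sqrt{L\delta}$. Define $S_A=\sigma(\delta t_A)$.

For the Gaussian kernel, the function $\langle a_A,x\rangle^ie^{(1-|x|^2)/2}$ has norm $\sqrt{e\,i!}\,|a_A|^i$ and equals $(\delta t_A)^i$ at $x(z)$. For the linear kernel, use the predictor $r^{-1/2}(x,x^{\otimes2},\dots,x^{\otimes r})$ in place of $x$. Since $\sigma(0)=0$, the coordinates of $S_A$ have norm $O(\sqrt\delta)$ in both cases, so Assumption 1 holds.

The dimension satisfies $p\le\delta^{-r-1}$ for small $\delta$. Take $\epsilon=\delta^{2\alpha+1}$. An algorithm with exponent $b$ then makes at most $\delta^{-b'}$ queries, each of tolerance at least $\delta^{b'}$.

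*The designs.* Put

$$\lambda_{A,h}=\ell_h\big(\delta^{-\alpha}(F(S_A)-\theta)\big).$$

These functions sum to one over $h$. By (C.1), they are within $O(\eta)$ of the indicators $\mathbf 1\{t_A\equiv h\bmod M\}$.

Let $\mathcal V_A$ be the span of the functions that depend on at most $D$ coordinates in $A$, and let $(f_i)$ be an orthonormal basis of it. We seek a function $w_A$ of $z_A$ such that

$$\mathbb E_0[w_A\lambda_{A,h}f_i]=M^{-1}\,\mathbb E_0f_i\qquad\text{for all }h,i. \tag{C.3}$$

The residue of $t_A$ is uniform and independent of any $2D$ coordinates. This has two consequences when the $\lambda_{A,h}$ are replaced by the indicators. First, $w_A=1$ solves (C.3). Second, the functions $f_i\mathbf 1\{t_A\equiv h\}$ are nonzero and orthogonal, so the system has full row rank.

This unperturbed system depends only on $D$ and $M$. Hence, for $\eta$ small enough in terms of $D$, $M$, and the nodes, (C.3) has a solution with $1/2\le w_A\le2$. We also require $\eta\le\frac14\min_{h\ne h'}|v_h-v_{h'}|$.

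Since $1\in\mathcal V_A$, summing over $h$ gives $\mathbb E_0w_A=1$. Instance $A$ has design density $w_A$ and indices $S_A$.

*Orthogonality.* Let $\zeta_{A,h}=w_A\lambda_{A,h}-1/M$. It is bounded, depends only on $z_A$, and is orthogonal to $\mathcal V_A$. If $|A\cap A'|\le D$, then $\mathbb E_0[\zeta_{A',h}\mid z_A]\in\mathcal V_A$, and so $\mathbb E_0[\zeta_{A,h}\zeta_{A',h}]=0$.

Each $L$-set shares more than $D$ elements with $O(p_0^{L-D-1})$ others. Greedy selection therefore gives a family $\mathcal A$ of at least $c\,\delta^{-3b'-1}$ sets whose pairwise intersections have size at most $D$.

*The queries.* For a query $\psi$, put

$$\Psi(z,v)=\int\psi(x(z),y)\,dQ_{\theta+\delta^\alpha v}(y),\qquad\psi_h(z)=\Psi(z,v_h).$$

By Assumption 7, for bounded $v$ the function $\Psi(z,\cdot)$ is within $O(\delta^{\alpha(b'+1)})$ of a polynomial of degree at most $b'$. Interpolation reproduces that polynomial, so

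$$\Psi(z,v)=\sum_h\ell_h(v)\psi_h(z)+o(\delta^{b'}),$$

uniformly in $\psi$ and $z$. Under instance $A$, it follows that

$$\mathbb E_A\psi=\frac1M\sum_h\mathbb E_0\psi_h+\sum_h\mathbb E_0[\zeta_{A,h}\psi_h]+o(\delta^{b'}). \tag{C.4}$$

The first term does not depend on $A$. Call it the default answer. By Bessel's inequality, the squares of the second term sum to $O(1)$ over $A\in\mathcal A$. The default answer is thus within tolerance for all but $O(\delta^{-2b'})$ instances. Let the oracle give it whenever it is valid, and the exact expectation otherwise.

Fix the algorithm's random seed and run it on default answers. This run coincides with the actual run for all but $O(\delta^{-3b'})$ instances, which form an $O(\delta)$ fraction of $\mathcal A$. All remaining instances receive the same output $\tilde m$.

*Separation.* Let $m_A=\pi(F(S_A))$. For $A\ne A'$, the residues of $t_A$ and $t_{A'}$ differ with probability $1-1/M$ under $\mathbb E_0$. When they differ, (C.1) and Assumption 7 give $|m_A-m_{A'}|\ge c\,\delta^\alpha$. Hence, for small $\delta$,

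$$\mathbb E_0|m_A-m_{A'}|^2>8\epsilon.$$

Since $w_A\ge1/2$, success on instance $A$ implies $\mathbb E_0|\tilde m-m_A|^2\le2\epsilon$. One output can therefore succeed on at most one instance.

Averaging over the seed and over $\mathcal A$ gives an instance with success probability $O(\delta)$, which is less than $2/3$ for small $\delta$. Since $b$ was arbitrary, $F$ is not SQ learnable. ∎
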